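# DOMINATING SETS FOR CONVEX FUNCTIONS BY LINEAR DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ or more finite convex functions on $\mathbb R^n$, one of which has bounded lower level sets on a closed convex feasible set. Carrizosa and Frenk proved, by means of Helly's theorem, that if a dominating set is chosen for every subfamily of $n$ functions, then the closed convex hull of these sets dominates the whole family.

This note gives a short direct proof. It adapts Radon's splitting of coefficients by sign, and it rests on two facts: more than $n$ vectors in $\mathbb R^n$ are linearly dependent, and closed bounded sets are compact. The theorems of Helly, Radon and Carathéodory are not invoked, and no separation is used. The proof also covers lower semicontinuous quasiconvex functions.

**Keywords:** Dominating set, Convexity, Linear dependence, Helly's theorem.

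## 1 Introduction

Let $X\subset\mathbb R^n$ be nonempty, closed and convex, and let $f_i:\mathbb R^n\to\mathbb R$, $i\in I$, be a possibly infinite family of functions. Many models in Location and Regression take the form

$$\inf_{x\in X}\ \Phi\big((f_i(x))_{i\in I}\big), \qquad (P_\Phi)$$

with $\Phi$ nondecreasing for the componentwise order. Suppose that every feasible point can be replaced by a point of a set $K\subset X$ without increasing any $f_i$. Then $K$ is called dominating, and $(P_\Phi)$ may be restricted to $K$, whatever $\Phi$ is.

The main theorem of Carrizosa and Frenk [1, Theorem 2.2] builds such a set from dominating sets for $n$ functions at a time. It assumes that the $f_i$ are convex and that one of them has bounded lower level sets in $X$. Related reductions for Pareto optimal points appear in [2, 3].

The proof in [1], the only earlier one known to us, applies a version of Helly's theorem for infinite families to the candidate set together with the level sets. This application is brief because the substance lies in the quoted theorem. The shortest complete route we know proves Radon's partition lemma [4], deduces the finite Helly theorem by induction (see e.g. [5]), extends it by compactness, and then makes the reduction of [1].

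The purpose of this note is to replace that chain by one induction followed by compactness. The point to be dominated lies in all the level sets involved. Once it is taken as the origin, these sets are closed under nonnegative combinations of total weight *at most* one. An arbitrary linear dependence then produces a dominating point.

Splitting a dependence by sign, and applying this to points that each satisfy all conditions but one, is Radon's idea [4]. Our argument is the form it takes when one of the points is fixed at the origin and drops out of the calculation. Radon's lemma has also been applied with the origin as one of the points in [6, Section 6], and directly to the constraints of a convex program in [7, Section 3.4].

We write $|J|$ for cardinality, $\operatorname{conv}$ for the convex hull and $\operatorname{clconv}$ for its closure. As in [1], we assume throughout that $|I|\ge n$.

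## 2 Dominance

We first recall the terminology of [1]. For $J\subset I$ and $x\in X$, put

$$D_J(x):=\{y\in X:\ f_j(y)\le f_j(x)\ \text{ for all } j\in J\}.$$

DEFINITION 2.1 *A set $K\subset X$ is $J$-dominating if it meets $D_J(x)$ for every $x\in X$. The collection of all $J$-dominating sets is denoted by $\mathcal K_J$.*

DEFINITION 2.2 *A function $f$ is inf-bounded if all the sets $\{x\in X: f(x)\le r\}$, $r\in\mathbb R$, are bounded.*

A function is quasiconvex when its lower level sets are convex, and lower semicontinuous when they are closed. Finite convex functions on $\mathbb R^n$ are continuous [8, Corollary 10.1.1], so they have both properties. The next statement is therefore Theorem 2.2 of [1], including the extension noted there after its proof.

THEOREM 2.1 *Let the functions $f_i$, $i\in I$, be convex or, more generally, quasiconvex and lower semicontinuous, and let at least one of them be inf-bounded. Suppose that a set $K_J\in\mathcal K_J$ is given for every $J\subset I$ with $|J|=n$. Then*

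$$K:=\operatorname{clconv}\Big(\bigcup_{|J|=n}K_J\Big)\in\mathcal K_I .$$

*If the union is bounded, then $K$ is compact.*

PROOF. Since $X$ is closed and convex, $K\subset X$. Fix $x\in X$, translate so that $x=0$, and write $D_J$ for $D_J(0)$. Each $D_J$ is convex and contains $0$.

We show by induction on $|J|$ that $K$ meets $D_J$ for every finite $J\subset I$ with $|J|\ge n$. For $|J|=n$ this holds because $K\supset K_J$. For $|J|>n$, the induction hypothesis gives points $y_j\in K\cap D_{J\setminus\{j\}}$, $j\in J$. There are more than $n$ of them, so $\sum_j\lambda_jy_j=0$ for some $\lambda\ne0$. Put $\lambda_j^\pm:=\max\{\pm\lambda_j,0\}$. After changing the sign of $\lambda$ if necessary and rescaling, we have $\sum_j\lambda_j^-\le\sum_j\lambda_j^+=1$. Define

$$y:=\sum_{j\in J}\lambda_j^+y_j=\sum_{j\in J}\lambda_j^-y_j. \tag{1}$$

The first sum shows that $y\in K$. For each $i\in J$, one of the two sums gives $y_i$ weight zero. That sum, with any missing weight placed on $0$, expresses $y$ as a convex combination of $0$ and the points $y_j$, $j\ne i$, all of which lie in $D_{\{i\}}$. Hence $y\in D_{\{i\}}$ for every $i\in J$, which completes the induction.

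Now let $f_k$ be inf-bounded. The sets $K\cap D_{\{k,i\}}$, $i\in I$, are closed subsets of the compact set $D_{\{k\}}$. By the above, any finitely many of them have a common point. So all of them do, and $K$ meets $D_I$.

Finally, a closed ball containing the union also contains the closed set $K$, which gives the last assertion. $\square$

Inf-boundedness cannot simply be omitted, by Example 2.1 of [1]. The next example shows that the induction cannot start below $n$, where the points $y_j$ may be linearly independent.

EXAMPLE 2.1 Let $n\ge2$, $X=[0,1]^n$, $I=\{1,\dots,n\}$ and $f_i(x)=x_i$. The unit vector $e_j$ belongs to $D_{I\setminus\{j\}}(x)$ for every $x\in X$. Thus $\operatorname{conv}\{e_1,\dots,e_n\}$ is $J$-dominating whenever $|J|=n-1$. It is not $I$-dominating, since it misses $D_I(0)=\{0\}$. $\square$

The induction uses no topology, so it also yields the companion result for finite families [1, Theorem 2.3].

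THEOREM 2.2 *Let $I$ be finite, and let the functions $f_i$ be convex or, more generally, quasiconvex. Suppose that a set $K_J\in\mathcal K_J$ is given for every $J\subset I$ with $|J|=n$. Then*

$$K:=\operatorname{conv}\Big(\bigcup_{|J|=n}K_J\Big)\in\mathcal K_I .$$

*If every $K_J$ is compact, so is $K$.*

PROOF. The induction above needs only that the sets $D_J$ are convex and that $K$ is a convex subset of $X$ containing each $K_J$. It therefore applies here, and we take $J=I$. The last assertion does not involve dominance. As in [1], it follows from the standard fact that the convex hull of a compact subset of $\mathbb R^n$ is compact [8, Theorem 17.2]. $\square$

## 3 An intersection result in Convex Geometry

This section is not needed for the proofs above. It shows that Theorem 2.1 in dimension $n$, even for convex functions, contains Helly's theorem for compact sets in dimension $n-1$. Every self-contained proof of Theorem 2.1 thus also proves Helly's theorem. This is why the proof of that theorem must be counted when our argument is compared with the one in [1].

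COROLLARY 3.1 (Helly) *Let $A_i$, $i\in I$, be compact convex subsets of $\mathbb R^{n-1}$, where $|I|\ge n\ge2$. If every $n$ of them have a common point, then all of them do.*

PROOF. Take $X=\mathbb R^{n-1}\times[0,1]$ and $H=\mathbb R^{n-1}\times\{1\}$. Let $f_i$ be the Euclidean distance to the closed convex cone

$$C_i:=\{(sa,s):\ a\in A_i,\ s\ge0\}.$$

Each $f_i$ is finite and convex. It is also inf-bounded, because a point $x\in X$ with $f_i(x)\le r$ is within distance $r$ of the bounded part of $C_i$ where $s\le1+r$.

Let $|J|=n$ and $p\in\bigcap_{j\in J}A_j$. Given $x=(z,t)\in X$, put $v=(1-t)(p,1)$, so that $x+v\in H$. For $j\in J$ we have $v\in C_j$, hence $C_j+v\subset C_j$, and so $f_j(x+v)\le f_j(x)$. Thus $H\in\mathcal K_J$.

Theorem 2.1 now gives a point $(q,1)\in H$ with $f_i(q,1)\le f_i(0)=0$ for all $i\in I$. This means that $q$ belongs to every $A_i$. $\square$

## 4 Conclusions

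The theorem of Carrizosa and Frenk, under its original hypotheses, follows from identity (1) and the finite intersection property. Compared with the route through Radon's lemma and Helly's theorem, the proof keeps the splitting by sign, one induction and the compactness step. It dispenses with the following:

- **The affine dependence.** The coefficients need not sum to zero or take both signs, because the dominated point absorbs the missing weight.
- **The reduction to Helly's theorem.** All the $y_j$ are chosen in $K$, so $K$ is never adjoined to the family of level sets, and there is no distinction between subfamilies that contain it and subfamilies that do not.
- **The argument by contradiction.** For a finite family, repeated use of (1) computes a dominating point from those supplied by the sets $K_J$.
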